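\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{claimproof}{\par\noindent\underline{Proof:}}{\hfill$\blacksquare$\par\medskip}
\DeclareMathOperator{\imp}{imp}
\DeclareMathOperator{\res}{res}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Who pays for $k$-stability in the marriage model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matching is \emph{$k$-stable} if every alternative is preferred by fewer than $k$ of the $n$ agents \citep{ACC23}. We ask who has to lose, and how much, when a given matching in the marriage model is replaced by a $k$-stable one. We prove that the losers can be named in advance: for any $n-k+1$ couples of the given matching, some $k$-stable matching leaves nobody else worse off. We then study the worst-case share of the optimum that the best $cn$-stable matching retains, for fixed $\frac12<c<1$ and $n\to\infty$. This share is exactly $2c-1$ for utilitarian welfare and exactly $\frac{1+c}{2}$ for size. In both cases, deciding whether a larger fixed share is attainable is NP-complete. Majority stable matchings retain $\frac34$ of the maximum size, where popular matchings retain $\frac23$. For arbitrary nonnegative edge weights, the worst-case loss vanishes much more slowly: it is $(1+o(1))/\log_2\frac{1}{1-c}$ as $c\to1$.
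\end{abstract}

\section{Introduction}

The planner of a matching market often has a particular matching in mind. It may be the one currently in place, or one that maximizes an objective. The agents judge a matching by their own partners, and nearly all of them may prefer one and the same alternative to the planner's choice. In this paper, we study what the planner must give up to rule out such broad opposition.

\paragraph{Optimality condition.} \citet{ACC23} call a matching \emph{$k$-stable} if fewer than $k$ of the $n$ agents can improve simultaneously by a switch to another matching. In the marriage model, stable matchings are $k$-stable for every $k>\frac n2$. The values $\frac n2<k\le n$ thus form a scale of requirements that can always be met, running from majority stability to weak Pareto optimality. Moving to a stable matching, however, may hurt almost half of the agents, and the planner has little say in which ones. We ask whether a larger $k$ lets the planner \emph{choose} who bears the cost. It does: the consent of any $n-k+1$ couples is enough.

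\paragraph{Objectives.} We also measure the total cost, for three nested classes of objectives.
\begin{itemize}
\item \emph{Size.} The planner counts the matched couples.
\item \emph{Welfare.} The planner adds up nonnegative utilities that agree with the agents' preferences.
\item \emph{Weight.} The planner adds up nonnegative edge weights, which may be unrelated to the preferences.
\end{itemize}
Let $k=(1-\varepsilon)n$ with $0<\varepsilon<\frac12$. In large markets, the worst-case relative loss is $\frac\varepsilon2$ for size and $2\varepsilon$ for welfare. For weight it is asymptotic to $1/\log_2\frac1\varepsilon$ as $\varepsilon\to0$.

\paragraph{Structure of the paper and techniques.} Section~\ref{se:related} reviews earlier work, and Section~\ref{se:prelim} contains the definitions and an overview of the results. Sections~\ref{se:welfare}, \ref{se:size}, and~\ref{se:weight} treat welfare, size, and weight, each giving an algorithm first and a limiting instance second. Section~\ref{se:np} turns to complexity, and Section~\ref{se:con} lists open questions. Our algorithms are variants of deferred acceptance. Both the algorithms and the instances are analyzed through Egerv\'ary's duality theorem.

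\section{Related work}\label{se:related}

\subsection{Majority stability and $k$-stability}

Majority stability is due to \citet{Tha21}. \citet{ACC23} generalized it to $k$-stability and studied verification and existence in three matching models. Among other results, they proved that it is NP-complete to decide whether some maximum size matching of a marriage instance is majority stable. Their conclusion names the price of $k$-stability as a research direction, without fixing an objective or giving a bound. We know of no later bounds on it, and of no work on choosing the agents who lose from $k$-stability.

\subsection{Size versus stability and popularity}

Let $\nu$ be the maximum size of a matching. A stable matching \citep{GS62} has at least $\frac12\nu$ edges, a largest popular matching has at least $\frac23\nu$ edges, and both bounds are tight \citep{HK13,Kav14}. Maximum size matchings with few blocking edges were studied by \citet{BMM10}.

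The closest result to our bound on size is that of \citet{Kav14}. For each integer $t\ge2$, her multi-level proposal algorithm finds a matching with at least $\frac{t}{t+1}\nu$ edges such that in any alternative, the agents who gain number at most $t-1$ times those who lose. At most $cn$ agents can then improve, where $c=1-\frac1t$, and the guaranteed share of $\nu$ is $\frac{1}{2-c}$. In Section~\ref{se:size} we use her algorithm with a different stopping rule and a different analysis. This raises the share to the optimal value $\frac{1+c}2$. Dual certificates are a standard tool for popularity \citep{KMN11,Kav20}, and our covers play the same role for $k$-stability.

\subsection{Welfare and weight}

The tradeoff between stability and welfare or cost has been studied under cardinal relaxations, in which a pair blocks only if both members gain by a given factor \citep{ADN13,ELW11,FKS26}. \citet{SC22} consider the complexity of maximizing weight over popular matchings with few blocking edges. In contrast, $k$-stability is ordinal, and it does not limit the number of blocking edges.

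\subsection{Protecting a status quo}

A known way to protect an existing assignment in deferred acceptance is to give each proposer top priority at his current position \citep{CJ08,GK12,CS24}. \citet{CS08} weaken stability so that it becomes compatible with a two-sided status quo. The procedure in Section~\ref{se:welfare} is a variant of the top priority rule. Our contribution there is the bound on the number of agents who can improve afterwards, and its tightness. That stability can be very costly for one side of the market is known from school choice \citep{Kes10}. Letting agents enter one at a time, as in Section~\ref{se:weight}, is an idea used by \citet{RV90}.

\section{Preliminaries}\label{se:prelim}

\subsection{Input}

An instance is a bipartite graph with a set $U$ of men, a set $W$ of women, and $m$ edges. We write $V=U\cup W$ and $n=|V|$. Each agent ranks their neighbors strictly and prefers each of them to being unmatched. The partner of $v$ in a matching $M$ is $M(v)$. Our existence results extend to preferences with ties by breaking the ties arbitrarily.

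\emph{Utilities} assign to each agent $v$ and neighbor $x$ a number $f_v(x)\ge0$, such that $f_v(x)\ge f_v(x')$ whenever $v$ weakly prefers $x$ to $x'$. Unmatched agents have utility $0$. The \emph{welfare} of a matching is the sum of all utilities. Given edge weights $\omega\ge0$, the \emph{weight} of a matching is the sum of its edge weights. Size is a special case of welfare, which is a special case of weight. By $\OPT$ we denote the maximum of the objective over all matchings.

\subsection{Optimality}

Fix a matching $M$. An agent \emph{envies} each neighbor whom they prefer to their situation in $M$. An edge \emph{blocks} $M$ if its ends envy each other. Let $\imp(M)$ be the maximum, over all matchings $M'$, of the number of agents who prefer $M'$ to $M$. We call $\res(M)=n-\imp(M)$ the \emph{resistance} of $M$. Throughout the paper we put
\[
s=n-k+1 ,
\]
so $M$ is $k$-stable if and only if $\imp(M)\le k-1$, that is, $\res(M)\ge s$. If $k>\frac n2$, then the larger side has at least $s$ agents. Adding an edge between two unmatched agents never lowers the resistance. Both $\imp$ and $\res$ are additive over disjoint unions of instances.

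For $\frac12<c<1$, $cn$-stability means $k=\lceil cn\rceil$. By convention, the value $c=\frac12$ stands for \emph{majority stability}, where $k=\lfloor\frac n2\rfloor+1$. In either case $k>\frac n2$ and $cn\le k\le cn+1$.

\begin{example}[Almost everyone may oppose the planner]\label{ex:half}
The instance $H_N$ has men $u_1,\dots,u_N$, women $w_1,\dots,w_N$, and an edge $u_iw_j$ whenever $i\le j$. Men prefer larger indices and women prefer smaller ones. The only perfect matching consists of the edges $u_iw_i$. All agents except $u_N$ and $w_1$ prefer the matching formed by the edges $u_iw_{i+1}$.
\end{example}

As \citet{ACC23} observe, $\imp(M)$ is the maximum weight of a matching when each edge is weighted by the number of its ends that envy the other end. A \emph{cover} of $M$ is a function $y\colon V\to\{0,1,2\}$ such that $y(u)+y(w)$ is at least this number for every edge $uw$. Egerv\'ary's theorem \citep[see][Chapter~17]{Sch03} gives
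\[
\imp(M)=\min\Big\{\sum_{v\in V}y(v) : y\text{ is a cover of }M\Big\}.
\]
We record one consequence for each direction.

\begin{observation}\label{ob:suff}
Let $A\subseteq U$ and $D\subseteq W$. If every edge that blocks $M$ and has its man in $A$ has its woman in $D$, then $\res(M)\ge|A|-|D|$.
\end{observation}
\begin{proof}
The function that is $0$ on $A$, $2$ on $D$, and $1$ elsewhere is a cover.
\end{proof}

Given a minimum cover $y$, the \emph{gain} of an edge $uw\in M$ is $2-y(u)-y(w)$. Among the edges of $M$ with positive gain, let $P$ consist of those whose man has value $0$, and let $Q$ consist of those whose woman has value $0$.

\begin{observation}\label{ob:nec}
The following statements hold.
\begin{enumerate}
\item If $uw$ and $u'w'$ are both in $P$ or both in $Q$, then $uw'$ does not block $M$.
\item The gain of an edge is at most the number of sets among $P$ and $Q$ that contain it.
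\item $\res(M)$ is at most the total gain plus the number of unmatched agents.
\end{enumerate}
\end{observation}
\begin{proof}
In the first statement, $y(u)+y(w')\le1$. An edge of gain $1$ lies in one of the sets and an edge of gain $2$ lies in both. Finally, $\res(M)=\sum_{v\in V}(1-y(v))$.
\end{proof}

\subsection{Our problems and contribution}

Our first problem is to make a given matching $k$-stable while hurting only designated agents. Theorem~\ref{th:consent} solves it for any $s$ couples. Theorem~\ref{th:cyclic} shows that for even $n$ and $\frac n2<k\le n$, it can be necessary to hurt members of $s-3$ couples.

Our second problem concerns the objectives. Divide the best value of a $cn$-stable matching by $\OPT$, take the infimum over all inputs with $n$ agents and $\OPT>0$, and then take the limit inferior as $n\to\infty$. We call the result the \emph{guaranteed share}. Table~\ref{ta:results} lists what we prove about it. Theorem~\ref{th:np} shows that for size and welfare, the guaranteed share is also the point where the decision problem becomes NP-complete.

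\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\toprule
Objective & Share for $\frac12<c<1$ & Majority stability & Reference\\
\midrule
Size & $\frac{1+c}{2}$ & $\frac34$ & Corollary~\ref{co:size}\\
Welfare & $2c-1$ & $0$ & Corollary~\ref{co:welfare}\\
Weight & between $c-\frac12$ and $2c-1$; & $0$ & Corollary~\ref{co:weight}\\
 & $1-1/\big(\log_2\frac1{1-c}+O(1)\big)$ as $c\to1$ & & \\
\bottomrule
\end{tabular}
\caption{The guaranteed share of the optimum in the marriage model.}\label{ta:results}
\end{table}

\section{Designated losers and welfare}\label{se:welfare}

We first show that any set of couples can bear the whole cost. We then show that the guarantee is tight up to an additive constant and derive the result on welfare.

\subsection{Existence}

\begin{theorem}\label{th:consent}
For every matching $M^*$ and every set $S$ of men, there is a matching $M$ with $\res(M)\ge|S|$ in which only the men of $S$ and their partners in $M^*$ can be worse off than in $M^*$. It can be found with at most $m$ proposals.
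\end{theorem}
\begin{proof}
Let $F$ be the set of edges of $M^*$ that have no end in $S$. We start from the matching $F$. Initially, the men of $S$ are \emph{active} and no woman is \emph{locked}. As long as some active unmatched man $u$ has not proposed to all his neighbors, he proposes to the best woman $w$ to whom he has not yet proposed.
\begin{itemize}
\item If $uw\in F$, then $w$ accepts and becomes locked.
\item Otherwise, $w$ accepts if and only if she is not locked and prefers $u$ to her current situation.
\end{itemize}
A woman who accepts leaves her current partner, if she has one. If he was not active, he becomes active and starts from the top of his list. Each edge carries at most one proposal. Let $M$ be the final matching.

Consider $uw\in F$. If $u$ never becomes active, he keeps $w$. Otherwise he never moves past $w$ on his list, because she accepts him and then rejects everyone else. The partners of $w$ improve until she is locked, and once she is locked, she has $u$. So neither $u$ nor $w$ is worse off in $M$. Agents who are unmatched in $M^*$ cannot be worse off either.

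Let $A$ be the final set of active men and $D$ the final set of locked women. The partners of the locked women lie in $A\setminus S$, so $|A|-|D|\ge|S|$. Suppose that $u\in A$ envies $w\notin D$. Then he has proposed to her. As she was never locked, she prefers her final partner to $u$, and $uw$ does not block $M$. Observation~\ref{ob:suff} completes the proof.
\end{proof}

The cost can also be shared by lottery. Let $k>\frac n2$, let $U$ be the larger side, and draw $S$ uniformly among the sets of $s$ men. The outcome is always $k$-stable, and each agent is worse off than in $M^*$ with probability at most $\frac{2s}{n}$.

The consent of the men alone would not suffice. In Example~\ref{ex:half}, the perfect matching has resistance at most $2$, and every other matching leaves a woman unmatched.

\subsection{Tightness}

The instance $C_N$ has men $u_1,\dots,u_N$, women $w_1,\dots,w_N$, and the complete lists
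\begin{align*}
u_i&:\quad w_N\succ w_{N-1}\succ\dots\succ w_1,\\
w_j&:\quad u_{j+1}\succ\dots\succ u_N\succ u_1\succ\dots\succ u_j .
\end{align*}
Let $M^*$ consist of the edges $u_iw_i$.

\begin{theorem}\label{th:cyclic}
If at most $h$ men of $C_N$ are worse off in a matching $M$ than in $M^*$, then $\res(M)\le h+3$.
\end{theorem}
\begin{proof}
Adding edges hurts nobody and does not lower the resistance, so we may assume that $M$ is perfect. We write $(i,j)$ for an edge $u_iw_j\in M$ and call it \emph{rising} if $i\le j$ and \emph{falling} otherwise. There are at most $h$ falling edges. A rising edge $(i,j)$ \emph{contains} an index $t$ if $i\le t\le j$. A falling edge $(a,b)$ \emph{passes over} $t$ if $b<t<a$. The lists give two kinds of blocking edges.
\begin{itemize}
\item[(B1)] If $(i,j)$ and $(i',j')$ are rising, $i<i'$, and $j<j'$, then $u_iw_{j'}$ blocks $M$.
\item[(B2)] If $(i,j)$ is rising and $(a,b)$ passes over $j$, then $u_aw_j$ blocks $M$.
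\end{itemize}

\begin{claim}
If $r$ rising edges contain $t$, then at least $r-1$ falling edges pass over $t$.
\end{claim}
\begin{claimproof}
Let $\alpha$ be the number of edges $(i,j)$ with $i<t\le j$. Since $M$ is perfect, exactly $\alpha$ edges $(a,b)$ satisfy $b<t\le a$. If the edge of $u_t$ is rising, then $r\le\alpha+1$ and $\alpha$ edges pass over $t$. If it is falling, then $r\le\alpha$ and $\alpha-1$ edges pass over $t$.
\end{claimproof}

Take a minimum cover $y$, and let $p$ and $q$ be the numbers of rising edges in $P$ and in $Q$. By (B1) and Observation~\ref{ob:nec}, the intervals $[i,j]$ of the rising edges in $P$ are nested. The same holds for $Q$.

\begin{claim}
There is a set $I_P$ of at least $p-1$ falling edges $(a,b)$ with $y(w_b)\ge1$ and gain at most $0$.
\end{claim}
\begin{claimproof}
We may assume $p\ge1$. Let $(i_0,j_0)$ be the innermost rising edge of $P$. Let $t\le j_0$ be the largest index such that the edge of $u_t$ is in $P$. Then $i_0\le t\le j_0$, so all $p$ rising edges of $P$ contain $t$. Let $I_P$ consist of the at least $p-1$ edges that pass over $t$.

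For $(a,b)\in I_P$, the woman $w_b$ envies $u_t$. As $y(u_t)=0$, we get $y(w_b)\ge1$, so $(a,b)\notin Q$. Suppose that $(a,b)\in P$. The choice of $t$ gives $a>j_0$, and we have $b<t\le j_0$. By (B2), $u_aw_{j_0}$ blocks $M$, contradicting Observation~\ref{ob:nec}. Thus $(a,b)$ is in neither $P$ nor $Q$, and its gain is at most $0$.
\end{claimproof}

\begin{claim}
There is a set $I_Q$ of at least $q-1$ falling edges $(a,b)$ with $y(u_a)=2$.
\end{claim}
\begin{claimproof}
We may assume $q\ge1$. Let $(i_1,j_1)$ be the innermost rising edge of $Q$. All $q$ rising edges of $Q$ contain $j_1$, so at least $q-1$ edges $(a,b)$ pass over $j_1$. For each of them, $u_aw_{j_1}$ blocks $M$ by (B2), while $y(w_{j_1})=0$.
\end{claimproof}

Edges in $I_P\cup I_Q$ have gain at most $0$, and edges in $I_P\cap I_Q$ have gain at most $-1$. At most one edge of $M$ has gain $2$, because among any two edges of $M$, the man of one envies the woman of the other. Hence the falling edges have total gain at most $h+1-|I_P|-|I_Q|$. The rising edges have total gain at most $p+q$. Altogether,
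\[
\res(M)\le p+q+h+1-(p-1)-(q-1)=h+3.\qedhere
\]
\end{proof}

\begin{corollary}\label{co:welfare}
Let $\frac n2<k\le n$. A $k$-stable matching of welfare at least $\left(1-\frac{2s}{n}\right)\OPT$ exists and can be found in polynomial time. For even $n$, there is an input in which no $k$-stable matching has welfare above $\big(1-\frac{2(s-3)}{n}\big)\OPT$. Hence the guaranteed share of welfare is $2c-1$ for all $\frac12\le c<1$.
\end{corollary}
\begin{proof}
By symmetry, assume $|U|\ge|W|$. Let $M^*$ maximize welfare. Assign to each man the sum of his own utility and his partner's utility in $M^*$, or $0$ if he is unmatched. Apply Theorem~\ref{th:consent} to the $s$ men with the smallest values. The loss is at most $\frac{s}{|U|}\OPT\le\frac{2s}{n}\OPT$.

For the second statement, take $C_N$ with $N=\frac n2$. Let $f_{u_i}(w_j)=1$ for $j\ge i$, and let all other utilities be $0$. Then $\OPT=N$, and the welfare of a matching is $N$ minus the number of men who are worse off than in $M^*$. By Theorem~\ref{th:cyclic}, this number is at least $s-3$ in a $k$-stable matching. The last statement follows from $\frac sn\to1-c$.
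\end{proof}

\section{Size}\label{se:size}

When only the number of couples matters, the loss is four times smaller. Here we obtain the exact worst-case value for every $\nu$ and every $k>\nu$.

\subsection{Existence}

\begin{theorem}\label{th:size}
For every integer $d\ge0$, a matching $M$ with $|M|\ge\nu-d$ and $\imp(M)\le\max\{\nu,\,2\nu-4d-2\}$ exists and can be found in polynomial time.
\end{theorem}
\begin{proof}
We delete isolated agents and use the levels of \citet{Kav14}. Each man $u$ has a level $\ell(u)$, initially $0$, and proposes down his list whenever he is unmatched. A woman keeps the best proposal she has received, where she compares levels first and uses her own list within a level. Her level $\ell(w)$ is that of her partner, or $-1$ if she is unmatched. An unmatched man who has exhausted his list at level $0$ restarts it at level $1$. An unmatched man who has exhausted his list at a positive level is \emph{idle}.

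First we run the process until all unmatched men are idle. Then, as long as the matching has fewer than $\nu-d$ edges, we perform a \emph{round}: an idle man of lowest level moves up one level and restarts his list, and the process runs until all unmatched men are idle again. During a round, at most one unmatched man is not idle. The matching grows by at most one edge in a round, and only through its last proposal.

A man has proposed to all his neighbors at each earlier level, and the proposal held by a woman only improves. So every edge $uw$ satisfies the following at all times.
\begin{itemize}
\item[(L1)] $\ell(w)\ge\ell(u)-1$. If $\ell(w)=\ell(u)-1\ge0$, then $w$ does not envy $u$.
\item[(L2)] If $u$ is matched or idle and envies $w$, then $\ell(w)\ge\ell(u)$. If equality holds, then $w$ does not envy $u$.
\end{itemize}

\begin{claim}
An augmenting path that starts at an idle man $u$ contains a woman of each level $0,1,\dots,\ell(u)$.
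\end{claim}
\begin{claimproof}
The first woman on the path has level at least $\ell(u)$ by (L2), and the last one has level $-1$. By (L1), the level drops by at most one from each woman to the next.
\end{claimproof}

An augmenting path exists at the start of each round, so the man who moves up has level below $\nu$. No level ever exceeds $\nu$, and the algorithm stops after at most $(\nu+1)m$ proposals. Let $M$ be its output. We write $L_i$ for the number of women of level $i$.

\begin{claim}
At termination, $\imp(M)\le2|M|-L_0-L_1$.
\end{claim}
\begin{claimproof}
For a man, let $y(u)=1$ if $\ell(u)=0$, and $y(u)=0$ otherwise. For a woman, let $y(w)$ be $0$, $1$, or $2$ according to whether $\ell(w)\le0$, $\ell(w)=1$, or $\ell(w)\ge2$. All unmatched men are idle, so unmatched agents have value $0$ and the values sum to $2|M|-L_0-L_1$.

Consider an edge $uw$. If $y(u)+y(w)=1$, then $\ell(w)\le\ell(u)$, and $uw$ does not block $M$ by (L2). If $y(u)+y(w)=0$, then (L1) forces $\ell(u)=1$ and $\ell(w)=0$. In this case neither end envies the other, by (L1) and (L2). Thus $y$ is a cover.
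\end{claimproof}

If no round takes place, then $L_0+L_1=|M|$, and $\imp(M)\le\nu$. Otherwise $|M|=\nu-d$, and the next claim gives $\imp(M)\le2(\nu-d)-2(d+1)=2\nu-4d-2$.

\begin{claim}
If a round takes place, then $L_0\ge d+1$ and $L_1\ge d+1$ at termination.
\end{claim}
\begin{claimproof}
Just before any proposal of the last round, the matching has $\nu-d-1$ edges. So there are $d+1$ vertex-disjoint augmenting paths, and at least $d$ of them start at idle men. By the first claim, $L_0\ge d$ and $L_1\ge d$ at each such moment.

The final proposal goes to an unmatched woman. By (L1) it has level $0$, so it raises $L_0$ to at least $d+1$.

The round begins with a proposal of positive level. Let $\pi$ be the last proposal of positive level. The next proposal has level $0$, so $\pi$ was accepted by a woman whose previous partner had level $0$. By (L1), $\pi$ has level $1$, and hence it raises $L_1$ to at least $d+1$. All later proposals have level $0$ and leave $L_1$ unchanged.
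\end{claimproof}
\end{proof}

\subsection{Tightness}

\begin{theorem}\label{th:half}
Every matching $M$ of $H_N$ with $N-d$ edges satisfies $\imp(M)\ge2N-4d-2$.
\end{theorem}
\begin{proof}
Take a minimum cover. Statement (B1) holds in $H_N$ as well, so the intervals $[i,j]$ of the edges $u_iw_j\in P$ are nested. If $P$ is nonempty, let $u_t$ be the man of its innermost edge. The other $|P|-1$ edges satisfy $i<t\le j$. The women $w_1,\dots,w_{t-1}$ have all their neighbors among $u_1,\dots,u_{t-1}$, and at least $|P|-1$ of these men are matched elsewhere. As only $d$ women are unmatched, $|P|\le d+1$. The same argument gives $|Q|\le d+1$. By Observation~\ref{ob:nec}, $\res(M)\le|P|+|Q|+2d\le4d+2$.
\end{proof}

\begin{corollary}\label{co:size}
For every $k>\nu$, there is a $k$-stable matching with at least
\[
\min\left\{\nu,\left\lfloor\frac{2\nu+k+1}{4}\right\rfloor\right\}
\]
edges, and $H_\nu$ has no larger one. In particular, a majority stable matching with at least $\lfloor\frac{3\nu+2}{4}\rfloor$ edges always exists. The guaranteed share of size is $\frac{1+c}{2}$ for all $\frac12\le c<1$.
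\end{corollary}
\begin{proof}
The displayed number is $\nu-d$ for the least integer $d\ge0$ with $2\nu-4d-2\le k-1$, so Theorems~\ref{th:size} and~\ref{th:half} give the first statement. Every $k>\frac n2$ satisfies $k\ge\nu+1$, which gives the second.

Now let $k$ correspond to $c$. If $\nu\le\frac n4$, then $k>2\nu$ and the bound equals $\nu$. Otherwise, $k\ge2c\nu$ shows that the bound is at least $\frac{1+c}{2}\nu-\frac12\ge\left(\frac{1+c}2-\frac2n\right)\nu$. In $H_\nu$ we have $k\le2c\nu+1$, so the ratio there tends to $\frac{1+c}2$.
\end{proof}

\section{Weight}\label{se:weight}

Theorem~\ref{th:consent} protects agents, but it may separate many couples whose members both improve. With arbitrary weights, each such separation can be a loss to the planner. We now protect edges instead, at a cost of one unit of resistance each.

\subsection{Existence}

\begin{lemma}\label{le:chain}
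Let $M^*$ be a matching, let $K\subseteq M^*$, and let $a$ be an integer with $0\le a\le|U|-|K|$. A matching $M\supseteq K$ with $|M^*\setminus M|\le a+1$ and $\res(M)\ge a-|K|$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $D$ be the set of women covered by $K$. Starting from $M^*$, we activate $a$ men not covered by $K$, one at a time. On activation, a man leaves his partner, if he has one, and starts proposing from the top of his list, skipping $D$. A woman accepts if she has no active partner or prefers the proposer to her partner. An active man who is rejected or left continues down his list.

The resulting sequence of proposals ends when a man exhausts his list or a woman without an active partner accepts. So at most one inactive man loses his partner. If there is such a man, he is the next to be activated. Otherwise we choose any inactive man not covered by $K$.

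In the end, all inactive men but at most one are in the same situation as in $M^*$, so $|M^*\setminus M|\le a+1$. The edges of $K$ are untouched. An active man who envies a woman outside $D$ has proposed to her, and she prefers her final partner to him. Observation~\ref{ob:suff} gives $\res(M)\ge a-|K|$.
\end{proof}

\begin{theorem}\label{th:weight}
Let $\frac n2<k\le n$. In polynomial time one can find
\begin{enumerate}
\item a $k$-stable matching of weight at least $\left(\frac12-\frac{s+1}{n}\right)\OPT$;
\item a $k$-stable matching of weight at least $\big(1-\frac1j\big)\OPT$, for each integer $j\ge1$ with $(2^j-1)(s+1)\le\frac n2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume $|U|\ge|W|$, and let $M^*$ have maximum weight. Whenever $K\subseteq M^*$ and $s+2|K|\le|U|$, Lemma~\ref{le:chain} with $a=s+|K|$ yields a $k$-stable matching that contains $K$ and misses at most $s+|K|+1$ edges of $M^*$.
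\begin{enumerate}
\item Let $K$ consist of the $\lfloor\frac{|U|-s}{2}\rfloor$ heaviest edges of $M^*$, or of all its edges if there are fewer. Since $|M^*|\le|U|$, the set $K$ carries a share of at least $\frac{|U|-s-1}{2|U|}\ge\frac12-\frac{s+1}{n}$ of the weight.
\item Let $K_0=\emptyset$. For $i=1,\dots,j$, let $M_i$ be the matching obtained for $K_{i-1}$, and put $K_i=K_{i-1}\cup(M^*\setminus M_i)$. Then $|K_i|\le2|K_{i-1}|+s+1$, so $|K_i|\le(2^i-1)(s+1)$ by induction. Each step is possible, because $s+2|K_{i-1}|<(2^i-1)(s+1)\le|U|$. The $j$ sets $M^*\setminus M_i$ are pairwise disjoint, so one of them has weight at most $\OPT/j$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Tightness}

The doubling in the last proof cannot be avoided. The instance $R_N$ has men $u_1,\dots,u_N$, women $w_1,\dots,w_N$, and complete lists. Each agent ranks the other side in increasing order of index, except that $u_i$ and $w_i$ rank each other last. We call the edges $u_iw_i$ \emph{diagonal}. For a matching $M$, let $r(t)$ be the number of diagonal edges $u_iw_i\in M$ with $i\le t$.

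\begin{lemma}\label{le:prefix}
Every matching $M$ of $R_N$ satisfies $\res(M)\le2+2\max_{0\le t\le N}\,(t-2r(t))$.
\end{lemma}
\begin{proof}
Adding edges neither lowers the left side nor raises the right side, so we may assume that $M$ is perfect. Take a minimum cover $y$, and let $P'$ and $Q'$ be the sets of non-diagonal edges in $P$ and $Q$.

If $P'$ is empty, put $t_P=0$. Otherwise, let $u_a$ and $w_b$ be the man and the woman of largest index covered by $P'$, and put $t_P=\min\{a,b\}$. On one of the two sides, all agents covered by $P'$ have index at most $t_P$. Therefore $|P'|\le t_P-r(t_P)$.

Consider a diagonal edge $u_iw_i\in M$ with $i\le t_P$. Then $i<a$ and $i<b$. The man $M(w_b)$ prefers $w_i$ to $w_b$, and $w_i$ has her last choice, so these two agents block $M$. His value is $0$, and hence $y(w_i)=2$. Likewise, the woman $M(u_a)$ blocks $M$ with $u_i$. Her value is at most $1$, and hence $y(u_i)\ge1$.

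Exchanging the roles of the sides gives an index $t_Q$ with $|Q'|\le t_Q-r(t_Q)$ such that $y(u_i)=2$ and $y(w_i)\ge1$ for all diagonal edges $u_iw_i\in M$ with $i\le t_Q$. So the diagonal edges of $M$ with index at most $\max\{t_P,t_Q\}$ have total gain at most $-r(t_P)-r(t_Q)$.

If at least two diagonal edges of $M$ remain, then shifting their partners cyclically gives disjoint blocking edges on the same agents, so their total gain is at most $0$. A single remaining diagonal edge has gain at most $2$. By Observation~\ref{ob:nec},
\[
\res(M)\le|P'|+|Q'|-r(t_P)-r(t_Q)+2\le(t_P-2r(t_P))+(t_Q-2r(t_Q))+2.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:log}
Let $n=2N$ and $\frac n2<k\le n-2$. There are weights on $R_N$ for which every $k$-stable matching has weight at most
\[
\left(1-\frac{1}{\log_2\left(1+\frac{n}{s-2}\right)}\right)\OPT .
\]
\end{theorem}
\begin{proof}
Put $\tau=\frac{s-2}{2}>0$. Let $\omega(u_iw_i)=\log_2\frac{i+\tau}{i-1+\tau}$, and let all other edges have weight $0$. The diagonal weights decrease with $i$ and sum to $\OPT=\log_2\big(1+\frac{n}{s-2}\big)$.

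If $M$ is $k$-stable, then Lemma~\ref{le:prefix} gives an index $t$ with $t-2r(t)\ge\tau$. The matching misses $t-r(t)$ of the first $t$ diagonal edges. Their weight is at least
\[
\sum_{i=r(t)+1}^{t}\omega(u_iw_i)=\log_2\frac{t+\tau}{r(t)+\tau}\ge1 .
\]
Thus $M$ has weight at most $\OPT-1$.
\end{proof}

\begin{corollary}\label{co:weight}
For $\frac12\le c<1$, the guaranteed share of weight lies between $c-\frac12$ and $2c-1$. For $c>\frac34$ and $\lambda=\log_2\frac1{1-c}$, it also lies between $1-\frac{1}{\lambda-2}$ and $1-\frac1{\lambda+1}$.
\end{corollary}
\begin{proof}
The first two bounds follow from Theorem~\ref{th:weight} and Corollary~\ref{co:welfare}. Since $\frac sn\to2^{-\lambda}$, the choice $j=\lfloor\lambda\rfloor-1>\lambda-2$ is allowed in Theorem~\ref{th:weight} for large $n$. The logarithm in Theorem~\ref{th:log} tends to $\log_2(1+2^\lambda)\le\lambda+1$.
\end{proof}

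\section{Exceeding the guaranteed share}\label{se:np}

For fixed rational constants $\frac12\le c<1$ and $0<\rho\le1$, we consider the following problem.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
$(c,\rho)$-\textsc{size}\\[3pt]
\begin{tabular}{ll}
Input: & A marriage instance with strict, possibly incomplete lists.\\
Question: & Is there a $cn$-stable matching with at least $\rho\nu$ edges?
\end{tabular}
\end{minipage}}
\end{center}

In $(c,\rho)$-\textsc{welfare}, the input also contains rational utilities, and we ask for welfare at least $\rho\cdot\OPT$. The problem $(\frac12,1)$-\textsc{size} is the one that \citet{ACC23} proved NP-complete. We use the construction from the proof of their Theorem~15. It turns an instance of the NP-complete problem \textsc{x3c} with $3\hat n$ elements, each in exactly three sets, into a marriage instance with $30\hat n$ agents on each side, in polynomial time. For a yes-instance, some perfect matching has $\imp\le16\hat n$. For a no-instance, every matching has $\imp\ge16\hat n+1$.

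\begin{theorem}\label{th:np}
The following statements hold.
\begin{enumerate}
\item $(c,\rho)$-\textsc{size} is in P for $\rho<\frac{1+c}2$ and NP-complete for $\rho>\frac{1+c}2$.
\item $(c,\rho)$-\textsc{welfare} is in P for $\rho<2c-1$ and NP-complete for $\rho>2c-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Corollary~\ref{co:welfare} and the proof of Corollary~\ref{co:size}, every instance attains the guaranteed share up to an additive $\frac2n$. Below the threshold, the answer is therefore yes once $n$ exceeds a constant, and smaller instances are solved by enumeration. Both problems are in NP, as $\imp(M)$ and $\OPT$ are maximum weights of matchings.

For hardness, let $J$ consist of five disjoint copies of the instance above. We may assume that $J$ has a perfect matching, since otherwise the \textsc{x3c} answer is no. Put $z=150\hat n$ and $g=80\hat n$. Then $J$ has $z$ agents on each side. In the yes-case it has a perfect matching with $\imp\le g$, and in the no-case all its matchings have $\imp\ge g+5$.

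Our instance is the disjoint union of $J$, a copy of $H_N$ or $C_N$, and $\nu-z-N$ isolated edges. It has $n=2\nu$ agents, so $\nu$ determines $k$. We choose $N$ and $\nu$ with the help of a function $\varphi$.
\begin{itemize}
\item For size, we use $H_N$ and put $d=\lfloor(1-\rho)\nu\rfloor$ and $\varphi(N)=2N-4d-2$.
\item For welfare, we use $C_N$ with the utilities of Corollary~\ref{co:welfare}, and all other utilities are $0$. We put $h=\lfloor(1-\rho)N\rfloor$ and $\varphi(N)=2N-h$.
\end{itemize}
In both cases $\varphi(N+1)-\varphi(N)\in\{1,2\}$. Let $N$ be the largest integer with $g+\varphi(N)\le k-1$, so that $g+\varphi(N)\ge k-2$. Then $N=\gamma\nu+O(z)$, where $\gamma=c+2(1-\rho)$ for size and $\gamma=\frac{2c}{1+\rho}$ for welfare. Above the threshold we have $0<\gamma<1$. Taking $\nu$ to be a sufficiently large constant multiple of $z$ thus ensures $1\le N\le\nu-z$.

\begin{claim}
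In the yes-case, some $k$-stable matching reaches the share $\rho$.
\end{claim}
\begin{claimproof}
Take the promised perfect matching of $J$ and all isolated edges. For size, we have $\varphi(N)\ge k-2-g\ge\nu-1-g\ge N$. So Theorem~\ref{th:size} gives a matching of $H_N$ with at least $N-d$ edges and $\imp\le\varphi(N)$. For welfare, Theorem~\ref{th:consent} with $|S|=h$ gives a matching of $C_N$ with welfare at least $N-h$ and $\imp\le\varphi(N)$. In both cases, the union reaches the share $\rho$ and has $\imp\le g+\varphi(N)\le k-1$.
\end{claimproof}

\begin{claim}
In the no-case, no $k$-stable matching reaches the share $\rho$.
\end{claim}
\begin{claimproof}
A matching that reaches the share has at least $N-d$ edges in $H_N$, or makes at most $h$ men of $C_N$ worse off, respectively. By Theorems~\ref{th:half} and~\ref{th:cyclic}, this component contributes at least $\varphi(N)-3$ to $\imp$. The total is at least $g+5+\varphi(N)-3\ge k$.
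\end{claimproof}
\end{proof}

\section{Conclusion and open questions}\label{se:con}

In the marriage model, any $n-k+1$ couples can bear the entire cost of $k$-stability. For $k>\frac n2$ we have determined the guaranteed share of size and of welfare exactly. For weight, our bounds on the loss agree asymptotically as $c\to1$, but the exact share for a fixed $\frac12<c<1$ remains open. Theorem~\ref{th:np} also leaves open the case in which $\rho$ equals the threshold.

Our algorithms are compared with the best of all matchings. It would be interesting to know whether better ratios can be achieved against the best $k$-stable matching. For example, can a largest majority stable matching be approximated within a constant factor better than $\frac34$?

Finally, our limiting instances apply to the roommates model as well, whereas our algorithms rely on the two sides. We do not know whether the consent of any $s$ couples guarantees resistance $\Omega(s)$ in that model.

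\end{document}
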